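\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\Z{{\mathbb Z}}
\def\reals{{\mathbb R}}
\def\eps{{\varepsilon}}
\def\td{{\sf td}}
\def\mx{{\rm max}}
\def\vol{{\rm Vol}}
\def\conv{{\rm conv}}
\def\cost{{\rm cost}}
\def\Pr{{\bf Pr}}

\begin{document}

\title{How Small Can a Tukey Region Be,\\ and How Much Depth Does Privacy Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a multiset of $n$ points from the grid of step $1/X$ in $[0,1]^d$. Kaplan, Sharir and Stemmer showed that every Tukey region of $S$ has volume either $0$ or at least $(dX)^{-d^3}$, and based their private algorithm for finding a point in the convex hull on this bound. We show that the exponent is exact: for every fixed $d\ge2$, the smallest nonzero volume is $\Theta(X^{-d^3})$.

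We then ask whether pure $\eps$-differential privacy has to pay for this exponent, measuring the loss in depth relative to a deepest point. Assume that $\eps\le1$ and that $X$ exceeds a fixed polynomial in $d$. For $n\ge d^4\log X/\eps$ we prove a tight lower bound of $\Omega(d^3\log X/\eps)$ on the loss of every algorithm whose privacy is controlled by the largest change in a halfspace count. This class contains the Tukey exponential mechanism with any base measure. For arbitrary $\eps$-private algorithms and $n\ge d^3\log X/\eps$ we prove a lower bound of $\Omega(d^2\log X/\eps)$. We match it up to a factor of $O(\log^3 n)$ by a new, computationally inefficient algorithm. The factor is $O(\log^3d)$ when $n\le d^{O(1)}\log X/\eps$.
\end{abstract}

\section{Introduction}

A natural way to summarize sensitive multivariate data is to publish one point that lies deep inside it. The \emph{Tukey depth} $\td_S(x)$ of a point $x$ in a multiset $S\subseteq\reals^d$ is the minimum of $|S\cap H|$ over the closed halfspaces $H$ that contain $x$. One individual can change a depth by at most $1$, which makes depth well suited to the following notion of privacy.

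\begin{definition}[Dwork et al.~\cite{DMNS06}]
A randomized algorithm $A$ is \emph{$\eps$-differentially private} if $\Pr[A(S)\in E]\le e^{\eps}\,\Pr[A(S')\in E]$ for every event $E$, whenever $S'$ is obtained from $S$ by replacing one point.
\end{definition}

This is \emph{pure} differential privacy, the only kind that our results concern. The maximum depth $\td_\mx(S)$ is at least $|S|/(d+1)$, and the points of positive depth form the convex hull of $S$. So one can find a point in the convex hull by solving the following problem with small enough loss.

\medskip
\setlength{\fboxsep}{10pt}
\noindent\fbox{\parbox{0.94\textwidth}{
{\bf The Private Tukey Median Problem.}\\
Let $G=\{0,1/X,\ldots,1\}^d$. Given $n,\eps,\beta$, design an algorithm $A$ that maps multisets of $n$ points of $G$ to points of $\reals^d$ and satisfies, for $\ell$ as small as possible:
\begin{enumerate}
\item {\bf Utility:} For every $S$, with probability at least $1-\beta$, we have $\td_S(A(S))\ge\td_\mx(S)-\ell$.
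\item {\bf Privacy:} $A$ is $\eps$-differentially private.
\end{enumerate}
}}
\medskip

We call $\ell$ the \emph{loss} of $A$, and take $\beta=1/2$ unless stated otherwise. Throughout the paper $d\ge2$ and $0<\eps\le1$. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

\subsection{Previous Work}

Beimel, Moran, Nissim and Stemmer~\cite{BMNS19} refined $G$ to a finite set that always contains a deepest point, and ran the exponential mechanism~\cite{MT07} on this set with depth as the score. A refinement of size $|G|^{d^2}=(X+1)^{d^3}$ suffices; Afzali, Ashtiani and Smith~\cite{AAS26} recently used the same bound in a more general framework. The resulting loss is $O(d^3\log X/\eps)$. As far as we know, this is the best previous additive guarantee under pure privacy. It gives a point in the convex hull from $O(d^4\log X/\eps)$ points. In the other direction, it is shown in~\cite{BMNS19} that finding a point in the convex hull over a finite domain $U\subseteq\reals^d$ may require $\Omega(d\log|U|/\eps)$ points. This implies only a loss of $\Omega(\log|U|/\eps)$, that is, $\Omega(d\log X/\eps)$ for a domain as large as $G$.

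Kaplan, Sharir and Stemmer~\cite{KSS20} avoided the refinement by sampling from the whole cube. Their analysis rests on the \emph{volume lemma}: the region $D_{\ge k}$ of points of depth at least $k$ has volume $0$ or at least $(dX)^{-d^3}$. They treat regions of volume $0$ by privately passing to a flat that contains many input points. Thus the exponent $d^3$ appears in both approaches. In the volume lemma it comes from nested applications of Hadamard's inequality. A single application is known to be essentially tight in related problems on threshold gates and $0/1$ matrices~\cite{AV97,Has94}. We know of no earlier example in which the nested estimates are tight together.

Under approximate privacy, the dependence on $X$ can be reduced to a function of $\log^*X$~\cite{AAS26,BMNS19,NTY25}, and a point in the convex hull can be found in polynomial time~\cite{KMMST24}. Tukey regions are also used for private approximation of convex hulls~\cite{GS20} and for private mean estimation~\cite{BGSUZ21}.

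\subsection{Our Constructions}

\noindent{\bf The volume lemma is tight.}
For $X\ge d^C$ and $n\ge Cd^3\log d$ we construct a multiset of $n$ grid points for which $\lfloor n/(9d)\rfloor$ consecutive Tukey regions coincide with one simplex, whose volume is positive and at most $(d^C/X)^{d^3}$ (Theorem~\ref{thm:volume}). So the exponent $d^3$ is exact in every dimension. In the plane, for example, the smallest nonzero area is $\Theta(X^{-8})$. At the depth $n/(4d)$ used in~\cite{KSS20}, the exponent can still be as large as $(d-1)^3$, for $d\ge3$ and large enough $n$.

\medskip
\noindent{\bf Lower bounds on the loss.}
A small volume only shows that Lebesgue measure is a poor base measure. To rule out all base measures we construct, under the same assumptions on $X$ and $n$, a family of $X^{\Omega(d^3)}$ inputs with distinct deepest points. In each input the deepest point beats every other point by more than a parameter $L$. Yet any two of the inputs have the same number of points, up to $5L$, in every halfspace.

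Call an algorithm \emph{count-stable} if its output probabilities change by a factor of at most $e^{\eps\rho}$ whenever all halfspace counts change by at most $\rho$. Both pure approaches above fit this description (Section~\ref{sec:stable}). Our family shows (Theorem~\ref{thm:lower}) that the loss is
\[
\Omega\left(\min\left\{\frac nd,\frac{d^3\log X}{\eps}\right\}\right)\quad\text{and}\quad
\Omega\left(\min\left\{\frac nd,\frac{d^2\log X}{\eps}\right\}\right)
\]
for count-stable algorithms and for arbitrary $\eps$-private algorithms, respectively. The first bound is tight when $n\ge d^4\log X/\eps$. It follows that one cannot beat $d^4\log X/\eps$ points by combining the bound $\td_\mx\ge n/(d+1)$ with an $n$-independent loss bound for a count-stable algorithm. We stress that these are bounds on the loss. They are not lower bounds for the easier task of landing anywhere in the convex hull.

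\medskip
\noindent{\bf Going below $d^3$.}
The second bound is also nearly tight. Theorem~\ref{thm:upper} gives an $\eps$-private algorithm with loss $O(\lambda^3d^2\log(dX)/\eps)$, where $\lambda=O(\log(2+\eps n/(d^2\log(X+1))))$. We make no claim about its efficiency. The algorithm refines a small, privately chosen subset of $G$ in place of $G$ itself. In particular, for $X\ge d^C$ and $n=\lceil d^4\log X/\eps\rceil$, the optimal loss is
\[
\Theta(d^3\log X/\eps)\ \text{ with count-stability},\qquad \Theta(d^2\log X/\eps)\cdot\log^{O(1)}d\ \text{ without it}.
\]

\section{Preliminaries}

Norms are Euclidean, $e_1,\ldots,e_d$ is the standard basis, and $\log$ is to base $2$. Points of a multiset are counted with multiplicity.

\subsection{The exponential mechanism}

A score $q(S,f)$, for $f$ in a finite set $F$, has \emph{sensitivity} $1$ if replacing one point of $S$ changes it by at most $1$. The exponential mechanism with parameter $\eps$ draws $f$ with probability proportional to $e^{\eps q(S,f)/2}$.

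\begin{theorem}[McSherry and Talwar~\cite{MT07}]\label{thm:exp}
For a score of sensitivity $1$ this mechanism is $\eps$-differentially private. With probability at least $1-\beta$, the score of its output is within $\frac2\eps\ln\frac{|F|}\beta$ of the maximum.
\end{theorem}

The \emph{Tukey exponential mechanism with base measure $\mu$} draws $x\in\reals^d$ with density proportional to $e^{\eps\,\td_S(x)/2}$ with respect to $\mu$. Here $\mu$ is a finite nonzero measure that does not depend on $S$.

\subsection{Tukey regions}

For $k\ge1$, the region $D_{\ge k}(S)=\{x\mid\td_S(x)\ge k\}$ satisfies, by the separation theorem,
\begin{equation}\label{eq:hulls}
D_{\ge k}(S)=\bigcap_{B\subseteq S,\ |B|<k}\conv(S\setminus B).
\end{equation}
Let $T$ be a finite set that affinely spans $\reals^d$. Let $V(T)$ consist of all points that are the unique common point of $d$ hyperplanes spanned by points of $T$. Clearly $|V(T)|\le|T|^{d^2}$. The next fact is standard (compare~\cite{AAS26,BMNS19}).

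\begin{lemma}\label{lem:vertices}
Every vertex of a nonempty intersection of convex hulls of subsets of $T$ lies in $V(T)$.
\end{lemma}
\begin{proof}
It suffices to write $\conv(U)$, for nonempty $U\subseteq T$, as an intersection of halfspaces bounded by hyperplanes spanned by $T$. Choose a minimal $W\subseteq T$ such that $U\cup W$ affinely spans $\reals^d$. The hyperplanes spanned by $U\cup(W\setminus\{w\})$, for $w\in W$, cut out the affine hull of $U$. Inside that flat, each facet of $\conv(U)$ is supported by the hyperplane spanned by the facet and $W$.
\end{proof}

In particular $V(G)$ always contains a deepest point, and the uniform base measure on $V(G)$ gives loss $O(d^3\log X/\eps)$. We also recall the proof of the volume lemma, since our example has to make each of its steps tight.

\begin{lemma}[{Kaplan, Sharir and Stemmer~\cite[Lemma 3.2]{KSS20}}]\label{lem:kss}
If $S\subseteq G$ and $\vol(D_{\ge k})>0$, then $\vol(D_{\ge k})\ge(dX)^{-d^3}$.
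\end{lemma}
\begin{proof}
Scale the cube by $X$. A hyperplane spanned by grid points has an integer equation with a normal of length at most $(\sqrt dX)^{d-1}$. Hence the coordinates of a vertex of $D_{\ge k}$ have a common denominator of at most $(\sqrt dX)^{d(d-1)}$. So $d+1$ affinely independent vertices span a simplex of volume at least $(\sqrt dX)^{-(d^3-d)}/d!$. Scale back, and use $d!\le d^d$.
\end{proof}

\subsection{Count-stable algorithms}\label{sec:stable}

For multisets $S,S'\subseteq G$ of size $n$, let $\rho(S,S')=\max_H\big||S\cap H|-|S'\cap H|\big|$, where $H$ ranges over all closed halfspaces.

\begin{definition}
An algorithm $A$ is \emph{$\eps$-count-stable} if $\Pr[A(S)\in E]\le e^{\eps\rho(S,S')}\,\Pr[A(S')\in E]$ for all $S,S'$ of size $n$ and all events $E$.
\end{definition}

Such an algorithm is $\eps$-differentially private. Since $|\td_S(x)-\td_{S'}(x)|\le\rho(S,S')$, the Tukey exponential mechanism is $\eps$-count-stable for every base measure. As with privacy, the parameters add up under adaptive composition.

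Passing to flats does not leave this class. Let $f$ be a proper flat and let $H=\{h\ge0\}$ be a halfspace. Choose an affine function $g$ that vanishes on $f$ and nowhere on $G\setminus f$. For small $\theta>0$ and all $S\subseteq G$,
\[
|S\cap f\cap H|=|S\cap\{g+\theta h\ge0\}|-|S\cap\{g\ge\theta\}|.
\]
So $|S\cap f|$, its maximum over flats of a given dimension, and $\td_{S\cap f}(x)$ all change by at most $2\rho$. The pure algorithm of~\cite[Section 4]{KSS20} applies Laplace and exponential mechanisms to these quantities and their differences, so it is $O(\eps)$-count-stable.\footnote{That algorithm aborts when it selects a flat of score $0$. We refer to the version that continues inside the flat. Aborting can only reduce the success probability, so our lower bound covers both versions.}

\section{From hyperplanes to Tukey regions}\label{sec:frames}

Both of our examples start from $d+1$ nearly concurrent hyperplanes that are rich in lattice points. In this section we place points on such hyperplanes so that the set they enclose is much deeper than everything else. The normals will be close to
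\[
u_i=e_i+e_d\quad(1\le i<d),\qquad u_d=e_d,\qquad u_0=-(u_1+\cdots+u_d)=-(1,\ldots,1,d).
\]
Note that $1\le\|u_i\|\le2d$. Put $\hat u_i=u_i/\|u_i\|$, and fix
\[
\eta=10^{-5}d^{-7},\qquad \xi=20d^2\eta,\qquad \kappa=1/(4d^3).
\]

\begin{definition}
A \emph{frame} of \emph{resolution} $Q$, where $Q\ge d/\eta$ is an integer, is a tuple of affine functions $h_0,\ldots,h_d$ on $\reals^d$, with zero sets $H_0,\ldots,H_d$, such that for every $i$:
\begin{enumerate}
\item[(F1)] $\|\nabla h_i-u_i\|\le\eta$ and $|h_i(0)|\le\eta$;
\item[(F2)] every point of $H_i$ of norm at most $2$ is within distance $\eta$ of a point of $H_i\cap\frac1Q\Z^d$.
\end{enumerate}
The \emph{core} of the frame is $\Delta=\{x\mid h_i(x)\ge0\text{ for all }i\}$.
\end{definition}

The core lies close to the origin. Indeed, let $x\in\Delta$ and $\theta=\eta(1+\|x\|)$. The numbers $u_i\cdot x$ are at least $-\theta$ and sum to $0$, so they lie in $[-\theta,d\theta]$. Each coordinate of $x$ is one of them or a difference of two, so $\|x\|\le\sqrt d(d+1)\theta\le2d^2\theta$. Also $h_i(x)\le(d+1)\theta$. It follows that
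\begin{equation}\label{eq:core}
\|x\|\le4d^2\eta\quad\text{and}\quad 0\le h_i(x)\le2d^2\eta\qquad\text{for all }x\in\Delta\text{ and all }i.
\end{equation}

\paragraph*{A template.}
Call a vector \emph{transversal to $i$} if its orthogonal projection on $u_i^\perp$ has length at least $\kappa/4$. A unit vector that is not transversal to $i$ is within distance $\kappa/2$ of $\hat u_i$ or of $-\hat u_i$. The squared cosine of the angle between two distinct $u_i$'s is one of
\[
\frac14,\qquad\frac12,\qquad\frac{d^2}{d^2+d-1},\qquad\frac{(d+1)^2}{2(d^2+d-1)},
\]
so the sine is at least $1/(2d)>\kappa$. Hence a unit vector is transversal to all indices but at most one, and $u_i$ is transversal to every index other than $i$.

\begin{lemma}\label{lem:template}
Let $M\ge100d^2\log d$ be an integer and let $g=M/(8d)$. For each $i$ there are points $w_{i1},\ldots,w_{iM}$ in the unit ball of $u_i^\perp$ such that, for every $v$ transversal to $i$ and every $\tau\in\reals$, at most $g$ indices $j$ satisfy $|v\cdot w_{ij}-\tau|\le\xi$.
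\end{lemma}
\begin{proof}
Let $\sigma=1/(144d^2)$. Since $\xi\le\sigma\kappa/4$, it suffices to bound the number of $j$ with $|v\cdot w_{ij}-\tau|\le\sigma$ for unit vectors $v\in u_i^\perp$ and $|\tau|\le2$. Replacing $v$ and $\tau$ by points at distance at most $\sigma$ in fixed finite sets, it suffices to treat $(3/\sigma)^d$ pairs $(v,\tau)$, with $3\sigma$ in place of $\sigma$.

Draw the points independently and uniformly from the ball. The density of $v\cdot w_{ij}$ is at most $d/2$, because the ball contains the double cone over a central section. So for one pair the expected count is at most $3\sigma dM=g/6$. By Chernoff's bound the count exceeds $g$ with probability at most $2^{-g}$. Finally, $(432d^2)^d\,2^{-g}<1$.
\end{proof}

We also need the simplex $\{x\mid u_i\cdot x\le1/(2d^2)\text{ for all }i\}$. Let $z_j$ be its vertex at which all inequalities but the $j$-th are tight. The coordinates of $z_j$ are at most $(d+1)/(2d^2)$ in absolute value, so $\|z_j\|\le1$. The simplex contains the ball of radius $\kappa$ about the origin, and
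\begin{equation}\label{eq:z}
\max_j\,v\cdot z_j\ge\kappa\ \text{ for every unit vector }v,\qquad \hat u_i\cdot z_j\ge\kappa\ \text{ for }j\ne i.
\end{equation}

\paragraph*{The point set.}
Let $L\ge50d^2\log d$ and $n\ge6(d+1)L$ be integers. Put $M=2L$, and write
\[
n=(d+1)(4L+m)+r,\qquad 0\le r\le d,
\]
so that $m\ge M$. Fix points $w_{ij}$ as in Lemma~\ref{lem:template}, and fix points $z'_j\in\frac1Q\Z^d$ within distance $\eta$ of $z_j$.

Now take any frame of resolution $Q$. By (F1), $|h_i(\pm w_{ij})|\le2\eta$ and $\|\nabla h_i\|\ge1/2$, so $\pm w_{ij}$ is within $4\eta$ of $H_i$. By (F2) we can choose
\[
s_{ij}^\pm\in H_i\cap\tfrac1Q\Z^d\qquad\text{with}\qquad\|s_{ij}^\pm\mp w_{ij}\|\le5\eta.
\]
Let $S_i$ consist of the $2M$ points $s^\pm_{ij}$. The multiset $S$ of the frame consists of $S_0,\ldots,S_d$, of $m$ copies of each $z'_j$, and of $r$ copies of the origin. It has $n$ points, all in $[-2,2]^d$. If $4Q\le X$, the map
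\begin{equation}\label{eq:embed}
x\mapsto\frac QX\big(x+(2,\ldots,2)\big)
\end{equation}
sends $S$ into $G$, preserves depths, and does not increase volumes.

\begin{lemma}\label{lem:cliff}
Let $k_0=m+r+2dL+\lfloor L/4\rfloor$.
\begin{enumerate}
\item[(i)] Every $x\notin\Delta$ has $\td_S(x)\le k_0$.
\item[(ii)] Every $x\in\Delta$ has $\td_S(x)>k_0+L$.
\item[(iii)] The multisets $S,S'$ of two frames of the same resolution differ by at most $6dL$ replacements, and $\rho(S,S')\le5L$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose $i$ with $h_i(x)<0$. The open halfspace $\{h_i<0\}$ contains a closed halfspace through $x$, so it suffices to count its points. It contains no point of $S_i$. It contains no $z'_j$ with $j\ne i$, since $h_i(z'_j)\ge1/(2d^2)-(2d+3)\eta>0$. For $i'\ne i$ we have
\[
|h_i(s^\pm_{i'j})\mp u_i\cdot w_{i'j}|\le(10d+3)\eta\le\xi,
\]
and $u_i$ is transversal to $i'$. By Lemma~\ref{lem:template}, $h_i$ has opposite signs at $s^+_{i'j}$ and $s^-_{i'j}$ for all but at most $g$ indices $j$. The total is therefore at most $m+r+d(M+g)=m+r+2dL+L/4$.

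(ii) We use the following observation twice.
\begin{quote}
$(*)$ If $v$ is a unit vector transversal to $i$ and $\|p\|\le8d^2\eta$, then $\{y\mid v\cdot(y-p)\ge0\}$ contains at least $M-g$ points of $S_i$.
\end{quote}
Indeed, $v\cdot(s_{ij}^\pm-p)$ differs from $\pm v\cdot w_{ij}$ by at most $5\eta+8d^2\eta\le\xi$. So the halfspace contains one point of every pair with $|v\cdot w_{ij}|>\xi$.

Let $x\in\Delta$ and $H=\{y\mid v\cdot(y-x)\ge0\}$, with $\|v\|=1$. We claim that $|S\cap H|\ge m+(d+1)(M-g)$. By (\ref{eq:core}) we have $v\cdot(z'_j-x)\ge v\cdot z_j-\xi$, and $\xi<\kappa/2$. So by (\ref{eq:z}) $H$ contains some $z'_j$. By $(*)$ it contains at least $M-g$ points of $S_i$ for every $i$ to which $v$ is transversal. If there is an exceptional index $i$, we have to find $M-g$ further points.

If $\|v-\hat u_i\|\le\kappa/2$, then by (\ref{eq:z}) $H$ contains $z'_j$ for all $j\ne i$. These account for $dm\ge m+M$ points.

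If $\|v+\hat u_i\|\le\kappa/2$, then $\nabla h_i\cdot v\le-1/2$. By (\ref{eq:core}), moving from $x$ in direction $v$ we reach a point $p\in H\cap H_i$ with $\|p\|\le8d^2\eta$. The set $H\cap H_i$ is either $H_i$ or a closed halfspace of $H_i$ containing $p$. In both cases it contains $\{y\in H_i\mid v'\cdot(y-p)\ge0\}$ for some unit vector $v'$ parallel to $H_i$. By (F1), $|u_i\cdot v'|\le\eta$, so $v'$ is transversal to $i$. Since $S_i$ lies \emph{exactly} on $H_i$, observation $(*)$ gives $M-g$ points of $S_i$ in $H$.

This proves the claim. Hence $\td_S(x)\ge m+2dL+13L/8$, which exceeds $k_0+L$ because $r\le d<3L/8$.

(iii) Only the $2(d+1)M\le6dL$ points $s_{ij}^\pm$ depend on the frame. A halfspace $\{y\mid v\cdot y\ge\tau\}$, with $\|v\|=1$, can separate the two versions of $s_{ij}^\pm$ only if $|\pm v\cdot w_{ij}-\tau|\le5\eta$. If $v$ is transversal to $i$, this happens for at most $2g$ points of $S_i$. Hence $\rho(S,S')\le2M+2(d+1)g\le5L$.
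\end{proof}

\section{A Tukey region of volume $X^{-d^3}$}\label{sec:volume}

We now construct a frame whose core is a very small simplex. Let $t\ge2d^2/\eta$ be an integer, and put $T=t^{d-1}$ and $N=1+t^d+\cdots+t^{d(d-1)}$. Define
\[
\ell_j=Tx_j-x_{j+1}\quad(1\le j<d),\qquad
\ell_d=\sum_{j=1}^dt^{j-1}x_j-t^d,\qquad
\ell_0=1-\sum_{j=1}^{d-1}t^{j-1}x_j .
\]
We pass to combinations of these functions whose zero sets have well-spread lattice points:
\[
f_j=\ell_j+\ell_d\quad(1\le j<d),\qquad f_d=\ell_d,\qquad f_0=\ell_0-(f_1+\cdots+f_d).
\]
Finally, let $R=4dt/\eta$ and $h_i(x)=f_i(Rx)/(RT)$.

\begin{lemma}\label{lem:explicit}
The functions $h_0,\ldots,h_d$ form a frame of resolution $qR$, where $q=2(d+1)(d^2+d+1)$.
\end{lemma}
\begin{proof}
Fix $i$ and write $u_i=(c_1,\ldots,c_d)$. Let $\alpha=1$ if $i\ge1$, and $\alpha=-(d+1)$ if $i=0$. The gradient $a=\nabla f_i$ is given by
\[
a_1=c_1T+\alpha,\qquad a_j=c_jT+\alpha t^{j-1}-c_{j-1}\quad(1<j<d),\qquad a_d=c_dT-c_{d-1}.
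\]
Hence $\|a/T-u_i\|\le\sqrt d(d+2)/t\le\eta$. Also $|f_i(0)|\le dt^d+1\le\eta RT$. This proves (F1).

For (F2) we find short vectors on which $a$ takes the values $1,t,\ldots,t^{d-1}$. Let $D=\alpha c_d+c_1c_{d-1}$. It equals $1$ or $2$ if $i\ge1$, and $d^2+d+1$ if $i=0$. Put
\[
v_0=\frac{c_de_1-c_1e_d}D,\qquad v_{d-1}=\frac{c_{d-1}e_1+\alpha e_d}D,\qquad
v_{j-1}=\frac{e_j-c_jv_{d-1}+c_{j-1}v_0}\alpha\quad(1<j<d).
\]
Substitution gives $a\cdot v_j=t^j$ for $0\le j<d$. All these vectors lie in $\frac1q\Z^d$. The entries of $v_0$ and $v_{d-1}$ are at most $1$ in absolute value, so every $v_j$ has norm at most $3$.

Suppose that $f_i(x)=0$, and let $y\in\Z^d$ be within $\sqrt d/2$ of $x$. Then $f_i(y)$ is an integer, and $|f_i(y)|\le\|a\|\sqrt d/2<2d^2T\le t^d$. Expand it in base $t$ as $f_i(y)=\sum_{j=0}^{d-1}b_jt^j$, with integers $|b_j|<t$. The point $y-\sum_jb_jv_j$ is a zero of $f_i$ in $\frac1q\Z^d$, and its distance from $x$ is at most $4dt=\eta R$. Dividing by $R$ gives (F2).
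\end{proof}

\begin{lemma}\label{lem:tiny}
The core of this frame is a simplex of positive volume at most $t^{-d^3}$.
\end{lemma}
\begin{proof}
The change of variables $x\mapsto(x_1,\ell_1,\ldots,\ell_{d-1})$ has determinant $\pm1$. In the new variables, the coefficient of $x_1$ in $\ell_d$ is $\sum_j(tT)^{j-1}=N$. So $(\ell_1,\ldots,\ell_d)$, and hence $(f_1,\ldots,f_d)$, has Jacobian $\pm N$. The common zero $p$ of these functions has coordinates $p_j=T^{j-1}t^d/N$. The key identity is
\[
\ell_0(p)=1-\frac1N\sum_{j=1}^{d-1}t^{dj}=\frac1N .
\]
Therefore $\ell_0=1/N+\sum_{j=1}^d\mu_jf_j$ for some $\mu_1,\ldots,\mu_d\in\reals$.

The matrix with rows $u_1,\ldots,u_d$ has an inverse of operator norm at most $1+\sqrt{d-1}\le d$. By (F1), the matrix with rows $\nabla f_j/T$ has least singular value at least $1/(2d)$. Since $\|\nabla\ell_0\|\le\eta T$, we get $|\mu_j|\le2d\eta\le1/2$. In the coordinates $y_j=f_j(x)$, the set $\{f_0,\ldots,f_d\ge0\}$ is the simplex
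\[
y_1,\ldots,y_d\ge0,\qquad\sum_j(1-\mu_j)y_j\le1/N.
\]
In the original coordinates its volume is positive and at most $2^d/(d!\,N^{d+1})\le2t^{-(d^3-d)}$. The core is this simplex scaled by $1/R\le1/(2t)$.
\end{proof}

Combining this frame with Section~\ref{sec:frames} gives our first result.

\begin{theorem}\label{thm:volume}
Let $d\ge2$ and $X\ge d^C$.
\begin{enumerate}
\item[(a)] For every $n\ge Cd^3\log d$ there is a multiset $S$ of $n$ points of $G$ such that
\[
0<\vol(D_{\ge k}(S))\le(d^C/X)^{d^3}
\]
for $\lfloor n/(9d)\rfloor$ consecutive values of $k$. In particular, for fixed $d$, the smallest nonzero volume of a Tukey region over $G$ is $\Theta(X^{-d^3})$.
\item[(b)] If $d\ge3$, then for all integers $n,k$ with $Cd^3\log d\le k\le n/(d+1)$ there is a multiset $S$ of $n$ points of $G$ with $0<\vol(D_{\ge k}(S))\le(d^C/X)^{(d-1)^3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
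(a) Take $t=\lfloor\eta X/(16dq)\rfloor$, so that $4qR\le X$. For large $C$ we have $t\ge2d^2/\eta$ and $t\ge X/d^C$. Apply Lemma~\ref{lem:cliff} with $L=\lfloor n/(9d)\rfloor$. It shows that $D_{\ge k}=\Delta$ for $k_0<k\le k_0+L$. Now use Lemma~\ref{lem:tiny} and the map (\ref{eq:embed}). The matching lower bound is Lemma~\ref{lem:kss}.

(b) Use the same frame in dimension $d-1$, with $L=\lceil50d^2\log d\rceil$, $r=0$, and $m=k-1-2(d-1)L-\lfloor L/4\rfloor\ge2L$. Then $k=k_0+1$, and the resulting multiset $S'$ has $d(4L+m)\le dk\le n-k$ points. Place $S'$ in the facet $x_d=0$ of the cube, and put all the remaining points at $e_d$. Deleting fewer than $k$ points cannot remove all copies of $e_d$. So by (\ref{eq:hulls}), $D_{\ge k}(S)$ is the pyramid of height $1$ over $D_{\ge k}(S')$.
\end{proof}

\section{Lower bounds on the loss}\label{sec:lower}

\subsection{Many frames whose core is a point}

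Put $e=d-1$ and write $x=(x',x_d)$ with $x'\in\reals^e$. Let $K=1000d^2/\eta$, let $s\ge2K$ be an integer, and let $P$ be a prime in $[s^e/2,s^e]$. Note that $P\ge K$. Put $t=Ks$ and $Q=3Kd^2t/\eta$.

Choose an $e\times e$ matrix $A$, with rows $a_1,\ldots,a_e$, and a vector $b=(b_1,\ldots,b_e)$. All entries are independent and uniform in $\{0,\ldots,P-1\}$. Set $(a_d,b_d)=0$ and $(a_0,b_0)=-\sum_{i=1}^e(a_i,b_i)$, and define
\[
f_i(x)=KP\,u_i\cdot x-a_i\cdot x'-Kd\,b_i,\qquad h_i(x)=\frac{f_i(Qx)}{KPQ}\qquad(0\le i\le d).
\]
Condition (F1) always holds, since $\|a_i\|\le d^2P$ and $|b_i|\le dP$.

The $f_i$ sum to zero, so the core is the set of common zeros of the $h_i$. Let $B=KP\cdot I-A$. As $\|A\|\le dP<KP$, the matrix $B$ and all its leading principal submatrices are nonsingular. The core is therefore the single point
\begin{equation}\label{eq:point}
\frac{Kd}Q\,(B^{-1}b,\,0).
\end{equation}

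\begin{lemma}\label{lem:rich}
With probability at least $0.98$, the $h_i$ form a frame of resolution $Q$.
\end{lemma}
\begin{proof}
Fix $i$ and write $u_i=(u',c)$, where $c\in\{1,-d\}$. The hyperplane $\{f_i=0\}$ is the graph of a $2$-Lipschitz affine function of $x'$. Suppose that $y\in\Z^e$ satisfies
\begin{equation}\label{eq:cong}
a_i\cdot y+b_i\equiv0\pmod P.
\end{equation}
Then the point of this graph above $x'=Kdy$ is integral, because its last coordinate is $\frac dc\big((a_i\cdot y+b_i)/P-Ku'\cdot y\big)$.

Tile $\reals^e$ by the cubes $ty+[0,t)^e$, for $y\in\Z^e$. At most $(13d/\eta)^e$ of them meet the ball of radius $2Q/(Kd)=6dt/\eta$ about the origin. Suppose that each of these contains a solution of (\ref{eq:cong}). Then every zero of $f_i$ of norm at most $2Q$ is within $3Kd\cdot t\sqrt e\le\eta Q$ of an integral zero, which is (F2) for $i$.

For $i=d$ every $y$ is a solution. For $i<d$ the pair $(a_i,b_i)$ is uniform modulo $P$. If $t\le P$, the events (\ref{eq:cong}) for the $t^e$ integer points of one cube are pairwise independent, each of probability $1/P$. By Chebyshev's inequality, none occurs with probability at most $P/t^e\le K^{-e}$. If $t>P$, the cube contains all residues, so it has a solution unless $a_i\equiv0$. This has probability $P^{-e}\le K^{-e}$. The total failure probability is at most $d\,(13d/(\eta K))^e\le0.013$.
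\end{proof}

Call $(A,b)$ \emph{primitive} if the columns of the $e\times d$ matrix $[B\,|\,b]$ generate $\Z^e$. Equivalently, this matrix has rank $e$ modulo every prime.

\begin{lemma}\label{lem:primitive}
Distinct primitive pairs have distinct cores. The pair $(A,b)$ is primitive with probability at least $0.19$.
\end{lemma}
\begin{proof}
If $(A,b)$ and $(A',b')$ give the same point (\ref{eq:point}), then $U=B'B^{-1}$ satisfies $U[B\,|\,b]=[B'\,|\,b']$. By primitivity $U$ is an integer matrix. But
\[
\|U-I\|=\|(A-A')B^{-1}\|\le\frac{dP}{KP-dP}<1,
\]
so $U=I$ and the pairs coincide.

For the probability we treat small and large primes separately, as is usual in sieves of this kind~\cite{Eke91}. The entries of $[B\,|\,b]$ are independent, and each is uniform on $P$ consecutive integers. So a vector of distinct entries lies in a given hyperplane modulo a prime $\pi$ with probability at most $1/\pi+1/P$.

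For $\pi\le\sqrt P$ there are fewer than $\pi^e/(\pi-1)$ linear hyperplanes modulo $\pi$. The probability that one of them contains all $d=e+1$ columns is at most $(1+P^{-1/2})^d/(\pi(\pi-1))$. The sum of $1/(\pi(\pi-1))$ over all primes is less than $0.8$, and $(1+P^{-1/2})^d<1.001$.

For large primes, let $E_j$ be the event that the top left $j\times(j+1)$ submatrix has rank $j$ modulo every prime $\pi>\sqrt P$. The event $E_0$ is certain. Condition on a top left $j\times j$ submatrix $B_j$ for which $E_{j-1}$ holds. Since $0<|\det B_j|\le(2KP)^j\le P^{3d}$, at most $6d$ large primes divide $\det B_j$. Modulo each of them $B_j$ has rank exactly $j-1$, by $E_{j-1}$. So the next column fails to raise the rank with probability at most $2/\sqrt P$. Summing over these primes and over $j$, the event $E_e$ fails with probability at most $12d^2/\sqrt P<0.001$.
\end{proof}

\begin{theorem}\label{thm:family}
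Let $X\ge d^C$, and let $n,L$ be integers with $50d^2\log d\le L\le n/(9d)$. There are $N\ge(X/d^C)^{d(d-1)^2}$ multisets $S^{(1)},\ldots,S^{(N)}$ of $n$ points of $G$, and distinct points $p_1,\ldots,p_N$, such that:
\begin{enumerate}
\item[(i)] in $S^{(j)}$, the depth of $p_j$ exceeds the depth of every other point of $\reals^d$ by more than $L$;
\item[(ii)] any two of the multisets differ by at most $6dL$ replacements, and have $\rho\le5L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $s=\lfloor\eta X/(12K^2d^2)\rfloor$, so that $4Q\le X$. For large $C$ we have $s\ge2K$ and $s\ge8X/d^C$. By Lemmas~\ref{lem:rich} and~\ref{lem:primitive}, at least $P^{de}/10\ge(s/8)^{de^2}$ pairs $(A,b)$ give frames of resolution $Q$ with distinct one-point cores. Apply Lemma~\ref{lem:cliff} and the map (\ref{eq:embed}).
\end{proof}

In particular, for $X\ge d^C$ and $n\ge Cd^3\log d$, a fixed set that contains a point of depth at least $\td_\mx(S)-n/(9d)$ for every $S$ must have at least $(X/d^C)^{d(d-1)^2}$ elements. So the leading term $d^3$ in the exponent of the refinement of~\cite{BMNS19} is necessary even for approximate medians.

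\subsection{The packing argument}

We finish with the standard packing argument~\cite{BKN10,HT10}, applied once for each of the two distances in Theorem~\ref{thm:family}(ii).

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<\eps\le1$, $X\ge d^C$ and $n\ge Cd^3\log d$.
\begin{enumerate}
\item[(a)] Every $\eps$-count-stable algorithm has loss greater than $\min\left\{\frac n{9d},\frac{d^3\ln X}{50\eps}\right\}$.
\item[(b)] Every $\eps$-differentially private algorithm has loss greater than $\min\left\{\frac n{9d},\frac{d^2\ln X}{60\eps}\right\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L$ be the integer part of the minimum in question. For large $C$, Theorem~\ref{thm:family} applies and gives $N\ge X^{d(d-1)^2/2}\ge X^{d^3/8}$. Suppose that the loss of $A$ is at most that minimum. Depths are integers, so $\Pr[A(S^{(j)})=p_j]\ge1/2$ for every $j$.

In passing from $S^{(j)}$ to $S^{(1)}$, probabilities change by a factor of at most $\exp(5\eps L)$ in case (a), and at most $\exp(6\eps dL)$ in case (b). In both cases this factor is at most $X^{d^3/10}$. The points $p_j$ are distinct, so
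\[
1\ge\sum_{j=1}^N\Pr[A(S^{(1)})=p_j]\ge\tfrac12X^{d^3/8-d^3/10}>1,
\]
a contradiction.
\end{proof}

\begin{remark}\rm
Coplanar points are essential for (a). Suppose that no $d+1$ points of $S$ lie on a hyperplane, and let $\omega=(dX)^{-d}$. A slab of width $\omega$ meets the cube in volume at most $\sqrt d\,\omega<1/(d!X^d)$, so it contains at most $d$ points of $S$. Hence every point within $\omega$ of a deepest point has depth at least $\td_\mx(S)-d$. These points occupy volume at least $(\omega/\sqrt d)^d$ in the cube. On such inputs, Lebesgue measure on the cube already gives loss $O(d^2\log(dX)/\eps)$.
\end{remark}

\section{A nearly optimal algorithm via private nets}\label{sec:upper}

To beat Theorem~\ref{thm:lower}(a), an algorithm has to distinguish sharply between inputs with similar halfspace counts. We do this by privately choosing a small set $T\subseteq G$, and then searching only $V(T)$.

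A \emph{wedge} is a set $H\setminus H'$, where $H$ and $H'$ are closed halfspaces. Call $T$ an \emph{$L$-net} for $S$ if every wedge that avoids $T$ contains at most $L$ points of $S$. If $T$ is an $L$-net for $S$ and $T'$ is an $L'$-net for $S'$, then $T\cup T'$ is an $(L+L')$-net for the multiset sum of $S$ and $S'$. Wedges have VC dimension $O(d)$, so the epsilon-net theorem takes the following form.

\begin{theorem}[Haussler and Welzl~\cite{HW87}; Blumer et al.~\cite{BEHW89}]\label{thm:net}
There is an absolute constant $c_0\ge1$ such that, for $0<L\le\nu$, every multiset of at most $\nu$ points in $\reals^d$ has an $L$-net consisting of at most $c_0d\frac\nu L\log\frac{2\nu}L$ of its points.
\end{theorem}

Nets have been used to generate small candidate families in private learning with public data~\cite{ABM19} and in distributed learning of halfspaces~\cite{BKMS21}. The version we need is the following.

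\begin{lemma}\label{lem:netdeep}
If a finite set $T$ affinely spans $\reals^d$ and is an $L$-net for $S$, then $V(T)$ contains a point of depth at least $\td_\mx(S)-L$.
\end{lemma}
\begin{proof}
Let $k=\td_\mx(S)-L$, which we may assume is positive. Let $\Pi$ be the intersection of the sets $\conv(T\cap H)$ over all closed halfspaces $H$ with $|S\setminus H|<k$. A point of depth less than $k$ lies outside some such $H$, so every point of $\Pi$ has depth at least $k$. By Lemma~\ref{lem:vertices} it remains to show that $\Pi$ is nonempty.

Let $x$ be a deepest point, and suppose that $x\notin\conv(T\cap H)$ for one of these halfspaces. Choose a closed halfspace $H'$ that contains $T\cap H$ but not $x$. The wedge $H\setminus H'$ avoids $T$, so $|S\setminus H'|<k+L=\td_S(x)$. This is impossible, since the complement of $H'$ contains a closed halfspace through $x$.
\end{proof}

\subsection{Finding a net privately}

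We build the net in rounds, and each round halves the number of points that it does not yet serve. As in~\cite{BLR13}, a round selects a short list of domain points by the exponential mechanism. The score is a distance to being correct, as in the inverse sensitivity mechanism~\cite{AD20}. Put
\[
\lambda=\left\lceil\log\left(2+\frac{\eps n}{d\ln|G|}\right)\right\rceil,\qquad
L=\frac{c_1\lambda^2}\eps\left(d\ln|G|+\ln\frac1\beta\right),\qquad c_1=24c_0+8 .
\]
Let $\nu_j=n/2^j$, and let $r$ be the least $j\ge0$ with $\nu_j\le L$. Since $n/L\le2^\lambda$, we have $r\le\lambda$. Define
\[
\cost_j(S,T)=\min\{|B|\;:\;B\subseteq S\text{ and $T$ is a $jL$-net for }S\setminus B\}.
\]
The algorithm has three steps.
\begin{enumerate}
\item Let $T_0=\{0,e_1,\ldots,e_d\}$.
\item For $j=1,\ldots,r$, let $m_j=\lceil2c_0d\lambda\nu_{j-1}/L\rceil$. Choose a list $U\in G^{m_j}$ by the exponential mechanism with parameter $\eps/(2\lambda)$ and score $-\cost_j(S,T_{j-1}\cup U)$. Set $T_j=T_{j-1}\cup U$.
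\item Output a point of $V(T_r)$, chosen by the exponential mechanism with parameter $\eps/2$ and score $\td_S$.
\end{enumerate}

\subsubsection{Privacy analysis}

\begin{lemma}\label{lem:private}
The algorithm is $\eps$-differentially private.
\end{lemma}
\begin{proof}
A net for a multiset is also a net for each of its submultisets. So if one point of $S$ is replaced, we may delete the new point together with what remains of an optimal $B$. Hence $\cost_j$ has sensitivity $1$. The numbers $r$ and $m_j$ depend on $S$ only through $n$. By Theorem~\ref{thm:exp} and adaptive composition, the total privacy parameter is at most $r\eps/(2\lambda)+\eps/2\le\eps$.
\end{proof}

\subsubsection{Utility analysis}

\begin{lemma}\label{lem:rounds}
With probability at least $1-\beta/2$, the set $T_r$ is a $(\lambda+1)L$-net for $S$.
\end{lemma}
\begin{proof}
We maintain the invariant $\cost_j(S,T_j)\le\nu_j$, which is trivial for $j=0$. Suppose that it holds for $j-1$, with deleted multiset $B$. We have $\nu_{j-1}>L$ and $\log(2\nu_{j-1}/L)\le2\lambda$. By Theorem~\ref{thm:net}, some $U\in G^{m_j}$ is an $L$-net for $B$. Then $T_{j-1}\cup U$ is a $jL$-net for all of $S$, so the best score in round $j$ is $0$. By Theorem~\ref{thm:exp}, with probability at least $1-\beta/(2\lambda)$,
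\[
\cost_j(S,T_j)\le\frac{4\lambda}\eps\left(m_j\ln|G|+\ln\frac{2\lambda}\beta\right)
\le\frac{12c_0}{c_1}\,\nu_{j-1}+\frac4{c_1}\,L\le\frac{\nu_{j-1}}2=\nu_j .
\]
Here we used $m_j\le3c_0d\lambda\nu_{j-1}/L$ and $\ln(2\lambda)\le\lambda$. After the last round, $T_r$ is an $rL$-net for all but at most $\nu_r\le L$ points of $S$. It is therefore an $(r+1)L$-net for $S$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $d\ge2$, $X,n\ge1$, $0<\eps\le1$ and $0<\beta<1$, there is an $\eps$-differentially private algorithm whose output has, with probability at least $1-\beta$, depth at least
\[
\td_\mx(S)-O\left(\frac{\lambda^3}\eps\left(d^2\log(dX)+\log\frac1\beta\right)\right),
\qquad\text{where }\lambda=\left\lceil\log\left(2+\frac{\eps n}{d^2\ln(X+1)}\right)\right\rceil .
\]
\end{theorem}
\begin{proof}
Privacy is Lemma~\ref{lem:private}. By Lemmas~\ref{lem:netdeep} and~\ref{lem:rounds}, with probability at least $1-\beta/2$ the set $V(T_r)$ contains a point of depth at least $\td_\mx(S)-(\lambda+1)L$. Moreover $|T_r|\le d+1+\sum_jm_j=O(d\lambda2^\lambda)$, so
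\[
\ln|V(T_r)|\le d^2\ln|T_r|=O\big(d^2(\lambda+\log d)\big).
\]
With probability at least $1-\beta/2$, Step~3 loses at most a further $\frac4\eps\ln(2|V(T_r)|/\beta)$. Adding the two losses, and using $d\ln|G|=d^2\ln(X+1)$, gives the bound.
\end{proof}

\section{Conclusions}

The exponent $d^3$ in the volume lemma of~\cite{KSS20} is exact. For $X\ge d^C$ and large $n$, the corresponding loss of $d^3\log X/\eps$ cannot be avoided by changing the base measure, or by any other count-stable method. It is nevertheless not the price of pure privacy. When $d^3\log X/\eps\le n\le d^{O(1)}\log X/\eps$, that price is $d^2\log X/\eps$, up to a factor of $O(\log^3d)$.

Our upper bound grows slowly with $n$, and for very large $n$ it is worse than $d^3\log X/\eps$. We do not know whether a loss of $O(d^2\log(dX)/\eps)$ is possible for every $n$. Our examples also need $X\ge d^C$. It remains open whether points of $\{0,1\}^d$ can have a Tukey region of positive volume $d^{-\Omega(d^3)}$.

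\end{document}
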